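# Beating Poisson Tails: the Optimal Dimension of Random Projections in a Range of Sub-Logarithmic Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skorski's analysis of sparse random projections explains their dimension–sparsity tradeoff by Poisson tails. We ask how much any other sparse distribution can gain. Let the distortion $\epsilon$ tend to $0$, let the failure probability $\delta$ and the column sparsity $s$ satisfy $\sqrt{\log(1/\delta)}\ll \epsilon s\ll \log(1/\delta)/\log^2(1/\epsilon)$, and let the data dimension be at least $1/\delta$. We prove that the smallest possible embedding dimension is then
$$(1+o(1))\,(\mathrm e/8\epsilon)^{1/4}\,s\,\delta^{-1/(\epsilon s)}.$$
Earlier bounds did not determine the constant in the exponent of $\delta$. In this range the Kane–Nelson construction is suboptimal by a factor of order at least $\epsilon^{-3/4}$. The optimum is attained by columns drawn from an algebraic-geometry code and scaled to length slightly below one.

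## 1 Introduction

### 1.1 Contribution

Call a random $m\times n$ matrix $A$ an *$(\epsilon,\delta,s)$-transform* if every column has at most $s$ non-zero entries and every vector $x$ satisfies
$$\mathbf P\{(1-\epsilon)\|x\|^2\le\|Ax\|^2\le(1+\epsilon)\|x\|^2\}\ge1-\delta .$$
The standard example is due to Kane and Nelson [KN]. Each column independently receives $s$ random signs, scaled by $1/\sqrt s$, in uniformly random positions.

Skorski [Sk] bounds the tails of this matrix by a Bennett function of $\epsilon/p$, where $p=s/m$. For $\epsilon/p\to0$ his bound matches the best dimension of any distribution, including the constant. For large $\epsilon/p$ it describes a Poisson tradeoff between dimension and sparsity.

We determine the optimal dimension, again including the constant, far along this tradeoff. Throughout, $a\ll b$ means $a/b\to0$, and the parameters run along a sequence with
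$$\epsilon\to0,\qquad \sqrt{\log(1/\delta)}\ \ll\ \epsilon s\ \ll\ \frac{\log(1/\delta)}{\log^2(1/\epsilon)}.\tag{1}$$
The distortion may tend to zero arbitrarily slowly.

**Theorem 1 (Optimal Dimension).** *Assume (1) and $n\ge1/\delta$. The least $m$ for which an $(\epsilon,\delta,s)$-transform exists is*
$$m=(1+o(1))\Big(\frac{\mathrm e}{8\epsilon}\Big)^{1/4}s\,\delta^{-1/(\epsilon s)}.$$
*Algorithm 1 achieves this dimension for every $n$.*

The lower bound assumes nothing about independence, symmetry or the sizes of the entries. The next result shows what the customary restrictions cost.

**Theorem 2 (Cost of Unit Columns and of Random Supports).** *Assume (1) and $n\ge1/\delta$.*

1. *Among $(\epsilon,\delta,s)$-transforms whose columns all have length one, the least dimension is $(1+o(1))(\mathrm e/2\epsilon)^{1/2}s\,\delta^{-1/(\epsilon s)}$.*
2. *If the Kane–Nelson matrix is an $(\epsilon,\delta,s)$-transform, then $m\ge(1-o(1))(\mathrm e/2\epsilon)\,s\,\delta^{-1/(\epsilon s)}$.*

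> **Algorithm 1: Sparse Projection from a Code**
>
> **Inputs:** a linear code $\mathcal C\subset\mathbb F_q^s$ with $q$ odd (see Lemma 3), a scale $c>0$, and a map $\chi:\mathbb F_q\setminus\{0\}\to\{\pm1\}$ with $\chi(-a)=-\chi(a)$.
>
> **Output:** a matrix $A$ with $s$ blocks of rows. The $(q+1)/2$ rows of a block are indexed by the sets $\{a,-a\}\subset\mathbb F_q$.
>
> **For each** column $i$, draw an independent uniform codeword $f_i\in\mathcal C$. In each block $b$, put $\pm\sqrt{c/s}$ in row $\{f_i(b),-f_i(b)\}$ and zeros elsewhere. The sign is $\chi(f_i(b))$ if $f_i(b)\ne0$, and a fresh random sign otherwise.

The powers $\epsilon^{-1}$, $\epsilon^{-1/2}$ and $\epsilon^{-1/4}$ have a simple explanation. Random supports fail when two columns meet in about $\epsilon s$ rows, which is the Poisson event. A code with about $1/\delta$ words rules this out unless a codeword is repeated up to sign. The cheapest remaining failure is that *three* columns meet in about $\epsilon s/2$ rows. This event violates only the upper inequality, so it pays to shrink the matrix until the two tails balance.

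### 1.2 Comparison to Related Works

1. In the range (1), Cohen's upper bound [Co] and the lower bound of Nelson and Nguyen [NN] both have an unspecified constant in the exponent of $\delta$. So does Jagadeesan's lower bound [Ja], which concerns the Kane–Nelson matrix. Theorem 1 determines the exponent, the power of $\epsilon$ and the leading constant.
2. The theorem in [Sk] assumes $\epsilon\le p\log(1/2p)$, so it stops before the range (1). Our results concern the continuation of its tradeoff to sparser matrices. They say nothing about $m=O(\epsilon^{-2}\log(1/\delta))$, and unlike [Sk] they are purely asymptotic.
3. Codes already supply the supports in one construction of [KN]. They are also a standard source of incoherent matrices [Al, NNW]. That algebraic-geometry codes beat random ones is due to [TVZ]. The new task here is a sharp tail bound for *every* vector, although the blocks are only about $\epsilon s$-wise independent.
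4. Grouping columns by a rounded restriction to a few rows comes from [NN]. Nets and sums of grouped columns are used in [HKLNS]. Our lower bound adds a flatness argument, a sharp count of triples, and the balance between the two tails.

| Author | Matrices | Dimension | Status |
|---|---|---|---|
| [NN] | all | $\log(1/\delta)\,\delta^{-\Omega(1/(\epsilon s))}$ | necessary |
| [Co] | Kane–Nelson | $\epsilon^{-2}\log(1/\delta)\,\delta^{-O(1/(\epsilon s))}$ | sufficient |
| **this work** | Kane–Nelson | $(\mathrm e/2\epsilon)\,s\,\delta^{-1/(\epsilon s)}$ | necessary |
| **this work** | unit columns | $(\mathrm e/2\epsilon)^{1/2}s\,\delta^{-1/(\epsilon s)}$ | optimal |
| **this work** | all | $(\mathrm e/8\epsilon)^{1/4}s\,\delta^{-1/(\epsilon s)}$ | optimal |

*Table 1. Bounds under (1) and $n\ge1/\delta$. Factors $1+o(1)$ are omitted.*

## 2 Preliminaries

Logarithms are natural, and inequalities are claimed far enough along the sequence. Put
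$$d=\epsilon s,\qquad t=\frac{\log(1/\delta)}{d},\qquad \Lambda=\log\frac t\epsilon,\qquad\Gamma=\log\frac{2\mathrm e}{\epsilon}.$$
Then $\delta=\mathrm e^{-dt}$, and (1) gives $1\ll\Lambda^2\ll t\ll d$. We often use $\sum_{i\le2d}\binom si=\mathrm e^{O(d\Lambda)}$.

For a scale $c\in[1-\epsilon,1+\epsilon]$, define $d_-,d_+\ge0$ by $c(1\pm d_\pm/s)=1\pm\epsilon$. Eliminating $c$ gives
$$(1+\epsilon)d_-+(1-\epsilon)d_+=2d.\tag{2}$$

Bonami's inequality [OD, Theorem 9.21] states that a polynomial $X$ of degree two in independent uniform signs satisfies $\mathbf E|X|^\ell\le(\ell-1)^\ell(\mathbf EX^2)^{\ell/2}$ for $\ell\ge2$.

We also need the following standard codes. Appendix A recalls their derivation.

**Lemma 3 ([TVZ]).** *Let $q$ be the square of an odd prime and let $s\ge1$. There is an integer $0\le g=O(1+s/\sqrt q)$ such that, for every integer $D$ with $2g<D<s$, some linear code in $\mathbb F_q^s$ has these properties:*

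- *every non-zero codeword has at most $D$ zeros;*
- *any $k=D-2g$ coordinates of a uniform codeword are independent and uniform.*

## 3 Proof of the Upper Bounds

Let $\log q=t+O(\Lambda)$ and $D=(1+o(1))d$, and run Algorithm 1 with the code of Lemma 3. Then $g\log q=o(d)$ and $\mathrm e^{O(d\Lambda)}=q^{o(d)}$. Choose $\Delta$ and $\gamma$ with
$$d\Lambda^2/t^2\ll\Delta\ll d/t,\qquad\gamma=\Delta/2s.$$
Then $\gamma=q^{-o(1)}$ and $\gamma\log q=o(\epsilon)$.

Fix a unit vector $x$. The columns are independent, identically distributed and symmetric, so we may assume $x_1\ge x_2\ge\dots\ge0$. Appending zeros, we may also assume $n\ge4$. Put $\beta=2x_1x_2$. Let $A_b$ be block $b$ without the factor $\sqrt{c/s}$, and write
$$Y_b=\|A_bx\|^2-1\ge-1,\qquad S=\sum_bY_b,\qquad\|Ax\|^2=c(1+S/s).$$
We will prove that, uniformly in $n$, $x$ and $D+\Delta\le U\le2d$,
$$\begin{aligned}\mathbf P\{S<-D-\Delta\}&\le q^{-D}\mathrm e^{o(d)},\\ \mathbf P\{S>U\}&\le\big(q^{-D}+(2\mathrm es/U)^{U/2}q^{-U}\big)\mathrm e^{o(d)}.\end{aligned}\tag{3}$$

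Any $k$ blocks are independent. Within one block, column $i$ has a row $a_i$ and a uniform sign $\xi_i$, and all these variables are independent. Each row $a$ has probability $\pi_a\le2/q$. Thus each $Y_b$ is distributed as
$$Y=\sum_{i\ne j}x_ix_j\xi_i\xi_j\mathbf 1\{a_i=a_j\}.$$

### 3.1 Step 1: Exponential Moments of One Block

Fix $\eta=10^{-4}$.

**Lemma 4.** *(a) $\mathbf Eq^{3|Y|/4}\le3$. (b) If $\beta\le1-10\eta$ and $\theta=\Theta(\sqrt\epsilon)$, then $\mathbf E(\theta q)^Y\le1+(1+o(1))\theta^2$.*

*Proof.* Let $\lambda>0$. For a set $I$ of columns put $Z_I=\sum_{i\ne j\in I}x_ix_j\xi_i\xi_j$. Then $\mathbf E\mathrm e^{\lambda Z_I}$ is a power series in the $x_i^2$ with non-negative coefficients. Let $\Phi(I)$ be the sum of those terms that contain every variable of $I$. We have $\mathbf E\mathrm e^{\lambda Z_I}=\sum_{I'\subset I}\Phi(I')$, with $\Phi(\emptyset)=1$ and $\Phi(\{i\})=0$.

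Given the rows, the expectation of $\mathrm e^{\lambda Y}$ is $\prod_a\sum_{I\subset\{i:a_i=a\}}\Phi(I)$. Averaging over the rows gives the sum of $\prod_a\pi_a^{|I_a|}\Phi(I_a)$ over families of disjoint sets $I_a$. We drop the disjointness, which plays the role of the iid majorization in [Sk], and obtain
$$\mathbf E\mathrm e^{\lambda Y}\le\exp\Big(\sum_{\ell\ge2}(2/q)^{\ell-1}T_\ell\Big),\qquad T_\ell=\sum_{|I|=\ell}\Phi(I).\tag{4}$$

The ratio $\Phi(I)/\prod_{i\in I}x_i^2$ is non-decreasing in each variable. Hence for positive $x_i'\ge x_i$,
$$\Phi(I)\le\prod_{i\in I}(x_i/x'_i)^2\cdot\exp\Big(\lambda\sum_{i\ne j\in I}x'_ix'_j\Big).\tag{5}$$
For $|I|=\ell$ the last sum is at most $(\ell-1)\sum_{i\in I}x_i'^2$. Put $v_i=\lambda(\ell-1)x_i^2$, and choose $x'_i$ so that $v_i$ is raised to $\max\{v_i,1\}$. This gives
$$\Phi(I)\le\prod_{i\in I}\min\{v_i,1\}\,\mathrm e^{\max\{v_i,1\}}\le\mathrm e^\ell\prod_{i\in I}(\mathrm e^{v_i}-1).$$
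Summing over $I$ gives $T_\ell\le\mathrm e^\ell\prod_i\mathrm e^{v_i}=\mathrm e^{\ell}\mathrm e^{\lambda(\ell-1)}$.

For $\mathrm e^\lambda=q^{3/4}$, the bound (4) is therefore $1+o(1)$. All moments of $Y$ are non-negative, so $\mathbf E\mathrm e^{-\lambda Y}\le\mathbf E\mathrm e^{\lambda Y}$. This proves (a).

For (b) take $\mathrm e^\lambda=\theta q$. The terms with $\ell\ge4$ contribute $O(\theta^3)$ to the sum in (4). For $\ell=2,3$ we apply (5) with $x_i'=x_i+1/\lambda$. It gives $T_2=O(\lambda^4\mathrm e^{\lambda\beta})$, which contributes $o(\epsilon)$. For a triple $I\ne\{1,2,3\}$,
$$\sum_{i\ne j\in I}x_ix_j\le2(x_1x_2+x_1x_4+x_2x_4)\le\tfrac53(x_1^2+x_2^2)+3x_4^2\le\tfrac53.$$
These triples thus add $O(\lambda^6\mathrm e^{5\lambda/3})$ to $T_3$. Finally $Z_{\{1,2,3\}}\le2$, and it is at most $1$ unless the three signs agree. So $T_3\le(\frac14+o(1))\mathrm e^{2\lambda}$, which contributes at most $(1+o(1))\theta^2$. ∎

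### 3.2 Step 2: Counting Busy Blocks

Let $\tau=q^{-\eta/10}$. Call column $i$ *heavy* if $x_i^2>\tau$, and *light* otherwise. There are at most $1/\tau$ heavy columns. Let $Y'$ collect the terms of $Y$ that involve a light column. For every fixed $K$,
$$\mathbf P\{|Y'|>\gamma\}\le q^{-K}.\tag{6}$$

To prove (6), we bound the light mass $\mu_a=\sum_{i\text{ light},\,a_i=a}x_i^2$ of each row, as in [DKS]. We have $\mathbf E\mathrm e^{\mu_a/\tau}\le\exp(4/(q\tau))\le2$. So all $\mu_a\le\sqrt\tau$, except with probability $2q\mathrm e^{-1/\sqrt\tau}$. Given such rows, $\mathbf EY'^2\le4\sqrt\tau$. Since $\gamma=q^{-o(1)}$, Bonami's inequality with a large fixed $\ell$ yields (6).

Call a block *busy* if two heavy columns share a row in it, or if $|Y'|>\gamma$ there. A block is busy with probability at most $2q^{-1+\eta/5}$. The other blocks have $|Y_b|\le\gamma$, so their absolute values sum to at most $\Delta/2$.

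The next lemma goes beyond $k$-wise independence of the blocks by also using the independence of the columns.

**Lemma 5.** *Except with probability $q^{-D}\mathrm e^{o(d)}$, no two heavy columns have $f_i=\pm f_j$, and at most $(1+\eta)D$ blocks are busy.*

*Proof.* The first claim fails with probability at most $\tau^{-2}q^{-k}=q^{-D}\mathrm e^{o(d)}$. By (6) with $K=4/\eta$, the probability that $\lceil\eta D/2\rceil$ blocks have $|Y'|>\gamma$ is at most $\mathrm e^{O(d\Lambda)}q^{-2D}$.

It remains to consider $M=\lceil(1+\eta/2)D\rceil$ blocks with heavy collisions. Choose in each of them one valid equation $f_i(b)=\pm f_j(b)$ with $i,j$ heavy. There are at most $\binom sM\tau^{-2M}$ such systems. When the first claim holds, a given pair occurs with a given sign at most $D$ times.

Fix a system with this property, and view it as a multigraph on the heavy columns. While at least three vertices are not isolated, one of them has degree $\ell\le2M/3\le k$. Its equations lie in distinct blocks. Given all other codewords, they hold with probability $q^{-\ell}$. Delete this vertex and repeat.

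If two vertices $i,j$ remain, the remaining equations prescribe zeros of $f_i-f_j$ and of $f_i+f_j$. These are independent uniform codewords, because $q$ is odd. Each has at most $D=k+2g$ prescribed zeros.

Altogether the system holds with probability at most $q^{-M+4g}$. The union bound gives $q^{-(1-\eta/5)M+o(d)}\le q^{-D}$. ∎

In Steps 3 and 4 we bound the two tail events intersected with the good event of Lemma 5.

### 3.3 Step 3: Vectors without a Dominant Pair

Assume $\beta\le1-10\eta$.

*More than $k$ busy blocks.* If $|S|>D+\Delta$, the busy blocks have $\sum|Y_b|>D$. The largest $k$ of them then have $\sum|Y_b|\ge(1-\eta)k$. By Markov's inequality this has probability at most $\binom sk\varphi^k$, where
$$\varphi=\mathbf E\big[q^{(|Y|-1+\eta)/4};\ \text{busy}\big].$$
Let $G$ be the event that two different heavy pairs collide, or that $|Y'|>\gamma$. Then $\mathbf P(G)\le q^{-1.9}$. Outside $G$ we have $|Y|\le\beta+\gamma\le1-9\eta$. Hölder's inequality and Lemma 4(a) give
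$$\varphi\le2q^{-1+\eta/5}q^{-2\eta}+3^{1/3}\mathbf P(G)^{2/3}\le q^{-1-\eta}.$$
Hence $\binom sk\varphi^k\le q^{-D}$.

*At most $k$ busy blocks.* Here $S\ge-k-\Delta/2$, so the lower tail event cannot occur. For the upper tail put $\theta=\sqrt{U/2s}$. By Lemma 4(b),
$$\psi:=\mathbf E[(\theta q)^Y;\ \text{busy}]\le\mathbf E(\theta q)^Y-(\theta q)^{-\gamma}\,\mathbf P\{\text{not busy}\}\le(1+o(1))\theta^2.$$
We sum over the possible sets of busy blocks, as in the limited-independence Chernoff bounds of [SSS]. The probability is at most
$$(\theta q)^{-U+\Delta/2}\sum_{i\le k}\binom si\psi^i\le(\theta q)^{-U}\mathrm e^{s\psi+o(d)}\le(2\mathrm es/U)^{U/2}q^{-U}\mathrm e^{o(d)}.$$
This proves (3) when $\beta\le1-10\eta$.

### 3.4 Step 4: Vectors with a Dominant Pair

Assume $\alpha:=1-\beta<10\eta$. Let $z$ be $x$ with its first two coordinates set to zero, so that $\|z\|^2\le\alpha$. Put $y_b=A_b(x-z)$, so that $\|y_b\|^2\le2$. Then
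$$Y_b=\beta E_b+R_b,\qquad R_b=2\langle y_b,A_bz\rangle+\big(\|A_bz\|^2-\|z\|^2\big),$$
where $E_b$ is the inner product of the first two columns of $A_b$.

Let $W$ be the larger of the numbers of zeros of $f_1-f_2$ and $f_1+f_2$. Then $|\sum_bE_b|\le W$. Both columns are heavy, so $W\le D$ on the good event. This settles the case $\alpha=0$. For $w\le D$ we also have $\mathbf P\{W=w\}\le q^{-w}\mathrm e^{O(d\Lambda)}$.

Let $\alpha>0$, put $\lambda=\log q/(6\sqrt\alpha)$, and condition on the first two columns. Using $\cosh v-1\le v^2\mathrm e^{|v|}/2$, we get
$$\mathbf E\mathrm e^{\pm4\lambda\langle y_b,A_bz\rangle}=\prod_i\mathbf E\cosh\big(4\lambda z_i(y_b)_{a_i}\big)\le\exp\big(32\lambda^2\alpha\,q^{-1+4\sqrt2/6}\big)=1+o(1).$$
Since $2\lambda\|z\|^2\le\frac34\log q$, Lemma 4(a) controls the second part of $R_b$. Cauchy–Schwarz now gives $\mathbf E\mathrm e^{\lambda|R_b|}\le3$. Any $k$ of the $R_b$ are conditionally independent.

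Suppose that $W=w\le D$ and $|S|>D+\Delta$. Then
$$\sum_b|R_b|>\Delta+\alpha D+\beta(D-w).$$
Blocks that are not busy have $R_b=Y_b$, and at most $2k$ blocks are busy. So some $k$ blocks have $\sum|R_b|\ge V$, where
$$V=\tfrac12\big(\Delta/2+\alpha D+\beta(D-w)\big).$$
As $\Delta/2+\alpha D\ge\sqrt{\alpha\Delta D}$ and $12\sqrt\alpha<\beta$, we have $\lambda V\ge(\sqrt{\Delta D}/12+D-w)\log q$.

The conditional probability that such $k$ blocks exist is at most $\binom sk3^k\mathrm e^{-\lambda V}$. Multiplying by $\mathbf P\{W=w\}$ and summing over $w$ gives
$$q^{-D}\exp\big(O(d\Lambda)-\tfrac1{12}\sqrt{\Delta D}\log q\big)\le q^{-D},$$
because $\Delta\gg d\Lambda^2/t^2$. This completes the proof of (3).

### 3.5 Aggregating Bounds

The matrix fails on $x$ exactly when $S<-d_-$ or $S>d_+$. Fix $\kappa>0$. By the prime number theorem, there is a squared odd prime $q$ with
$$\log q=t+\Gamma/4+\kappa+o(1).$$
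Choose $c$ so that $d_-=d(1-\Gamma/(4\log q))$. From (2), $\epsilon\Gamma\to0$ and $\Gamma^2\ll t$ we obtain
$$d_\pm\log q=d\log q\pm\frac{d\Gamma}4+o(d),\qquad\frac{d_+}2\log\frac{2\mathrm es}{d_+}=\frac{d\Gamma}2+o(d).$$
Apply (3) with $D=\lfloor d_--\Delta\rfloor$ and $U=d_+$. The failure probability is at most $\mathrm e^{-d(t+\kappa)+o(d)}\le\delta$. The dimension is
$$m=s(q+1)/2=(1+o(1))\,\mathrm e^\kappa(\mathrm e/8\epsilon)^{1/4}s\,\mathrm e^t.$$
As $\kappa$ is arbitrary, this proves the upper bound of Theorem 1.

For Theorem 2(1), take $c=1$, so that $d_\pm=d$, and $\log q=t+\Gamma/2+\kappa+o(1)$. The same application of (3) gives the upper bound.

## 4 Proof of the Lower Bounds

Consider any $(\epsilon,\delta,s)$-transform with $n\ge1/\delta$. In Steps 1–4 we may assume $s\mathrm e^t\le m\le s\mathrm e^t/\epsilon$. A larger $m$ already satisfies the lower bounds of Theorems 1 and 2(1). A smaller one can be padded with zero rows to $\lceil s\mathrm e^t\rceil$, which the argument then excludes.

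Put $q=2m/s$. Then $\log q=t+O(\Lambda)$, and $\binom mi\le\mathrm e^{it+O(d\Lambda)}$ for $i\le2d$.

Choose an integer $\nu$ and a real $\omega$ with
$$d\Lambda/t\ll\nu\ll d\omega\ll d/\sqrt t,$$
and put $\sigma=\epsilon\omega^2$. Then $\sigma s=o(d/t)=o(\nu)$ and $\nu\Lambda=o(d)$. Both $\log(1/\sigma)$ and $\log(s/\nu)$ are $O(\Lambda)$.

### 4.1 Step 1: Reduction to a Fixed Matrix

Test the transform on the four families $e_i$, $e_i+e_j$, $e_i-e_j$ and $e_i+e_j+e_l$, with distinct indices. By averaging, some fixed matrix fails on at most a $4\delta$ fraction of each family. We count its columns with multiplicity. Ordered pairs or triples with a repeated index form a fraction at most $3/n\le3\delta$.

By pigeonhole, there are $c\in[1-\epsilon,1+\epsilon]$ and a set $\Omega$ of at least $\sigma n$ columns $u$ with $c\le\|u\|^2\le c+\sigma$. For unit columns take $c=1$. Put
$$\rho=(1-\epsilon)\max\{1,c\}\le1,\qquad d_0=s(1-\rho/c)=\min\{d_-,d\}.$$

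Suppose $u,v\in\Omega$ pass both pair tests. Then $\|u-v\|^2\ge2(1-\epsilon)$ and
$$4c\le\|u+v\|^2+\|u-v\|^2\le\tfrac2{1-\epsilon}\|u-v\|^2,$$
so $\|u-v\|^2\ge2\rho$. We conclude:

- **(P)** only $O(\delta n^2)$ ordered pairs in $\Omega$ have $\|u-v\|^2<2\rho$;
- **(T)** only $O(\delta n^3)$ ordered triples in $\Omega$ have $\|u+v+w\|^2>3(1+\epsilon)$.

**Lemma 6.** *If each of $\alpha n$ columns of $\Omega$ lies within squared distance $\rho-\sigma$ of one of $N$ points, then $\alpha^2=O(\delta N/\sigma)$.*

*Proof.* Assign each column to one such point. For independent uniform $u,v$ from one class, $\frac12\mathbf E\|u-v\|^2=\mathbf E\|u-\mathbf Eu\|^2\le\rho-\sigma$. By Markov's inequality, at least a $\sigma$ fraction of these pairs is counted in (P). The classes contain at least $\alpha^2n^2/N$ pairs in total. ∎

Write $u_T$ for the restriction of $u$ to a set $T$ of rows. Say that $T$ *captures* $u$ if $\|u_T\|^2\ge c(d_0+\nu)/s$.

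**Lemma 7.** *A family of at most $\mathrm e^{(d-\nu)t+O(d\Lambda)}$ sets, each of at most $2d$ rows, captures only $o(\sigma n)$ columns of $\Omega$.*

*Proof.* A column captured by $T$ has squared length at most $\rho+\sigma-c\nu/s\le\rho-2\sigma$ outside $T$. For each $T$ take a $\sqrt\sigma$-net of the ball of radius $2$ in $\mathbb R^T$, with $\mathrm e^{O(d\Lambda)}$ points. Lemma 6 gives $\alpha^2\le\mathrm e^{-\nu t+O(d\Lambda)}=o(\sigma^2)$. ∎

### 4.2 Step 2: Most Columns Are Nearly Flat

Let $J=\lfloor d\rfloor-\nu$, and let $\Omega_1$ consist of the columns of $\Omega$ that no set of $J$ rows captures. By Lemma 7, $|\Omega_1|=(1-o(1))|\Omega|$.

For $u\in\Omega_1$, fix a set $S(u)$ of exactly $s$ rows containing its support. For $a\in S(u)$ put $z_a=su_a^2/c-1$, and write $z(T)=\sum_{a\in T}z_a$. Then $z(S(u))\ge0$. A set $T\subset S(u)$ captures $u$ exactly when $|T|+z(T)\ge d_0+\nu$.

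Let $T\subset S(u)$ have at most $2d$ rows, and let $T'$ arise by adding the $i\le d$ largest remaining entries. Their average is at least $-z(T)/(s-|T|)$. Therefore
$$z(T')\ge\min\{z(T),z(T)/2\}.\tag{7}$$

Every $J$-subset of $S(u)$ has $z(T)<d_0+\nu-J\le3\nu$. Applying (7) to the empty set gives $d_0\ge d-3\nu$, and then (2) gives
$$d_+\le d+4\nu.\tag{8}$$
Applying (7) to an arbitrary set of at most $J$ rows gives $z(T)\le6\nu$. In particular, the positive $z_a$ in any set of at most $2J$ rows sum to at most $12\nu$.

### 4.3 Step 3: Labels and the Lower Tail

**Lemma 8.** *Let $1\le j\le2J$ and $F=\lceil\frac\sigma2\binom sj\rceil$. Each $u\in\Omega_1$ can be given $F$ distinct labels $(T,y)$. Here $T\subset S(u)$ has $j$ rows, $y\in\mathbb R^T$ is determined by $u$ and $T$, and*
$$z(T)\ge-\nu,\qquad\sum_{a\in T}|z_a|\le25\nu,\qquad\|u-y\|^2\le c(1-j/s)+5\sigma.$$
*The total number $K$ of labels satisfies $K\le2^j\binom mj\mathrm e^{o(d)}\le Fq^j\mathrm e^{o(d)}$.*

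*Proof.* For a uniform $j$-subset $T\subset S(u)$, the variable $\|u_T\|^2\in[0,2]$ has mean at least $cj/s$. So at least $F$ subsets have $\|u_T\|^2\ge cj/s-\sigma$. Keep exactly $F$ of them. They satisfy $z(T)\ge-\sigma s/c\ge-\nu$, and hence $\sum_T|z_a|\le25\nu$ by Step 2.

For $a\in T$, round $(\sqrt{1+z_a}-1)/\omega$ towards zero to an integer $\ell_a$. Put $y_a=\pm\sqrt{c/s}\,(1+\omega\ell_a)$, with the sign of $u_a$ (plus if $u_a=0$). Then $\|u_T-y\|^2\le jc\omega^2/s\le3\sigma$, which gives the distance bound.

Since $|\ell_a|\le|z_a|/\omega$, we have $\sum|\ell_a|\le L:=\lfloor25\nu/\omega\rfloor=o(d)$. There are at most $2^L\binom{j+L}L=\mathrm e^{o(d)}$ such integer vectors. Finally,
$$2^j\binom mj\Big/\binom sj\le\Big(\frac{2m}{s-j}\Big)^j\le q^j\mathrm e^{o(d)},$$
because $\epsilon\to0$. ∎

Take $j=\lceil d_0+7\sigma s\rceil$. Every column of $\Omega_1$ is then within squared distance $\rho-\sigma$ of each of its labels. If we draw $\lceil K/F\rceil$ labels independently and uniformly, each column has one of its labels drawn with probability at least $1/2$. So some $q^j\mathrm e^{o(d)}$ points cover half of $\Omega_1$. Lemma 6 gives $\delta q^j\ge\mathrm e^{-o(d)}$, and hence
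$$dt\le d_-\log q+o(d).\tag{9}$$

### 4.4 Step 4: Triple Collisions and the Upper Tail

Now apply Lemma 8 with $j=\lceil d_+/2+7\sigma s\rceil$. By (8), $j\le J$. The *class* of a label is the set of columns that carry it.

Let $u,v,w$ be independent and uniform in any non-empty subset of a class. Then
$$\tfrac13\mathbf E\|u+v+w\|^2=3\mathbf E\|u\|^2-2\mathbf E\|u-\mathbf Eu\|^2\ge c+\frac{2cj}s-10\sigma\ge1+\epsilon+\sigma.$$
Since $\frac13\|u+v+w\|^2\le4$, at least a $\sigma/4$ fraction of these triples is counted in (T). To add this up over the classes, we must prevent one triple from being counted too often.

*Removing crowded columns.* Put $\zeta=\sigma\nu/(16s)$. A row is *popular* for a label if it lies in $S(v)$ for at least a $\zeta$ fraction of the columns $v$ in its class. Each label has at most $s/\zeta$ popular rows. The *core* of $u$ is $\{a\in S(u):z_a\ge-1/2\}$. Call $u$ *crowded* if, for one of its labels $(T,y)$, its core contains at least $10\nu$ popular rows outside $T$.

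Given a crowded $u$, take $T$, then $10\nu$ of these rows, and then the $J-j$ largest remaining entries. By (7) the resulting set $T'$ has $z(T')\ge-6\nu$. It has $J+10\nu$ rows, so it captures $u$. The number of possible sets $T'$ is at most
$$K\binom{\lfloor s/\zeta\rfloor}{10\nu}\binom m{J-j}\le\mathrm e^{Jt+O(d\Lambda)}.$$
By Lemma 7, only $o(|\Omega_1|)$ columns are crowded.

Delete the crowded columns from all classes, and discard every class that loses more than half of its members. The class sizes originally summed to $F|\Omega_1|$. The remaining sizes therefore sum to at least $F\sigma n/4$.

*Counting triples.* Draw $u,v,w$ from a remaining class with label $(T,y)$. The expected number of unpopular rows in $S(u)\cap S(v)$ is at most $2\zeta s=\sigma\nu/8$. So at least a $\sigma/8$ fraction of the triples is counted in (T) and has fewer than $\nu$ such rows. We count only these triples.

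For such a triple, let $I$ be the intersection of the core of $u$ with $S(v)$. Since $u$ is not crowded, $|I\setminus T|\le11\nu$. Since $T\subset S(v)$ and $\sum_T|z_a|\le25\nu$, also $|T\setminus I|\le50\nu$.

The triple determines $I$, while $u$ and $T$ determine the label. So each triple is counted at most $\sum_{i\le61\nu}\binom si=\mathrm e^{o(d)}$ times. By (T) and convexity of the cube,
$$\delta n^3\ge\mathrm e^{-o(d)}\frac{(Fn)^3}{K^2}\ge\mathrm e^{-o(d)}n^3\binom sjq^{-2j}.$$
Thus $dt\le d_+\log q-\log\binom sj+o(d)$. In particular $d_+\ge d-\nu$, so (8) gives $j=d/2+O(\nu)$. Stirling's formula then gives $\log\binom sj=d\Gamma/2+o(d)$, and we arrive at
$$dt\le d_+\log q-\frac{d\Gamma}2+o(d).\tag{10}$$

### 4.5 Aggregating Bounds

Multiply (9) by $1+\epsilon$ and (10) by $1-\epsilon$, and add. By (2) the unknown scale $c$ disappears. Since $\epsilon\Gamma\to0$, we obtain
$$\log q\ge t+\Gamma/4-o(1).$$
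As $m=sq/2$, this completes the proof of Theorem 1.

For unit columns we have $d_+=d$. Then (10) alone gives $\log q\ge t+\Gamma/2-o(1)$, which completes the proof of Theorem 2(1).

For Theorem 2(2), we may assume $s\mathrm e^t\le m\le s\mathrm e^{2t}$. A smaller $m$ is excluded by Theorem 1, and a larger one satisfies the claim. Put $j=\lfloor d\rfloor+1$. As in [KN], test the vector $e_1+e_2$. It fails if the first two columns share exactly $j$ rows and agree in sign on all of them. Therefore
$$\delta\ge2^{-j}\frac{\binom sj\binom{m-s}{s-j}}{\binom ms}\ge\binom sj\Big(\frac{s-j}{2m}\Big)^j\Big(1-\frac{2s}m\Big)^s=\Big(\frac{\mathrm es}{2\epsilon m}\Big)^d\mathrm e^{o(d)}.$$
Taking $d$-th roots finishes the proof. ∎

## References

- [Al] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18, 2009.
- [Co] M. B. Cohen. Nearly tight oblivious subspace embeddings by trace inequalities. *SODA*, 2016.
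- [DKS] A. Dasgupta, R. Kumar, T. Sarlós. A sparse Johnson–Lindenstrauss transform. *STOC*, 2010.
- [HKLNS] M. M. Høgsgaard, L. Kamma, K. G. Larsen, J. Nelson, C. Schwiegelshohn. Sparse dimensionality reduction revisited. *ICML*, 2024.
- [Ja] M. Jagadeesan. Understanding sparse JL for feature hashing. *NeurIPS*, 2019.
- [KN] D. M. Kane, J. Nelson. Sparser Johnson–Lindenstrauss transforms. *J. ACM* 61, 2014.
- [NN] J. Nelson, H. L. Nguyen. Sparsity lower bounds for dimensionality reducing maps. *STOC*, 2013.
- [NNW] J. Nelson, H. L. Nguyen, D. P. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. *Linear Algebra Appl.* 441, 2014.
- [OD] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [Og] A. P. Ogg. Hyperelliptic modular curves. *Bull. Soc. Math. France* 102, 1974.
- [Sk] M. Skorski. Modern analysis of sparse random projections. arXiv:2407.14518, 2024. Also titled *Accurate analysis of sparse random projections*.
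- [SSS] J. P. Schmidt, A. Siegel, A. Srinivasan. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.* 8, 1995.
- [TVZ] M. A. Tsfasman, S. G. Vlăduţ, T. Zink. Modular curves, Shimura curves, and Goppa codes, better than Varshamov–Gilbert bound. *Math. Nachr.* 109, 1982.

## A Codes of Every Length

We derive Lemma 3 from the following fact [Og, TVZ]. For distinct primes $r$ and $N$, the modular curve $X_0(N)$ reduces modulo $r$ to a smooth, projective, geometrically irreducible curve. It has genus $g\le(N+1)/12$ and at least $(r-1)(N+1)/12$ points over $\mathbb F_{r^2}$.

Let $q=r^2$ and $B=\lceil12(s+1)/(r-1)\rceil$. Two applications of Bertrand's postulate give a prime $N\ne r$ in $(B,4B]$. The curve then has genus $O(1+s/r)$ and distinct $\mathbb F_q$-points $P_0,\dots,P_s$.

Let the code consist of the evaluations at $P_1,\dots,P_s$ of the functions in the Riemann–Roch space $L(DP_0)$. A non-zero function in this space has at most $D$ zeros, which is the first property.

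Subtracting $k=D-2g$ of the evaluation points from $DP_0$ leaves a divisor of degree $2g$. By Riemann–Roch, the dimension drops by exactly $k$. Evaluation at these $k$ points is therefore onto $\mathbb F_q^k$, which is the second property. ∎
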